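# The $\ell_1$ Phase Transition for Heavy-Tailed Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a sparse vector $x_0\in\mathbb R^n$ from $m\sim\delta n$ linear observations, when the sensing matrix has i.i.d. symmetric entries with tail index $\alpha\in(0,2)$, and hence infinite variance. We prove that $\ell_1$ minimization has a critical sampling ratio, equal to $\sin(\pi\alpha)/(\pi\alpha)$. Above it, basis pursuit recovers all vectors with a small constant fraction of non-zero entries, and the LASSO and the elastic net are stable. Below it, the LASSO sets an explicit fraction of the coordinates to zero whatever the observations, and basis pursuit fails with positive probability even on 1-sparse vectors. We also prove that above the critical ratio basis pursuit has a sharp sparsity threshold. The threshold depends on the entries only through $\alpha$, and it is not the Donoho–Tanner curve.

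## 1 Background and Main Results

Suppose that a sparse signal $x_0\in\mathbb R^n$ is observed through
$$y=Ax_0+w,$$
with a sensing matrix $A\in\mathbb R^{m\times n}$ and noise $w\in\mathbb R^m$. The elastic net estimate $\hat x$, with parameters $\lambda>0$ and $\rho\ge0$, is a solution of
$$\min_{x\in\mathbb R^n}\Big[\frac12\|Ax-y\|_2^2+\lambda\|x\|_1+\frac\rho2\|x\|_2^2\Big].\tag{1}$$
The case $\rho=0$ is the LASSO. Its noiseless version is basis pursuit,
$$\min\{\|x\|_1:\ Ax=Ax_0\}.\tag{2}$$
We say that basis pursuit *recovers* $x_0$ if $x_0$ is the only solution of (2).

For Gaussian $A$, recovery holds up to a sparsity given by the Donoho–Tanner curve [Don06, DT09], which is positive at every sampling ratio $m/n$. This curve is shared by a large class of matrices with i.i.d. entries [BLM15, OT18]. Montanari and Nguyen [MN17] proved the same for the error of (1) with $\rho>0$, when the entries have $4+\epsilon$ moments.

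These theorems describe one universality class, the Gaussian one. We determine what happens to sparse recovery in the classes of the other symmetric stable laws. Each has a sharp transition curve. There is also an effect with no Gaussian counterpart: for $\alpha<1$, compressed sensing by $\ell_1$ minimization is impossible below an explicit sampling ratio, however sparse the signal is.

### 1.1 Mathematical conventions

We write $a_j$ for the $j$-th column of $A$, and $A_S$, $h_S$ for restrictions to a set $S\subseteq[n]$. The matrices $A^{\ge\tau}$ and $A^{<\tau}$ keep the entries of $A$ with modulus at least $\tau$ and less than $\tau$ respectively, and are zero elsewhere.

For a vector $h$, $\|h\|_0$ is the size of its support, $h^*_t$ is the $t$-th largest of the numbers $|h_j|$, and $\|h\|_\alpha^\alpha=\sum_j|h_j|^\alpha$, also when $\alpha<1$.

An event holds with high probability (w.h.p.) if its probability tends to 1 as $n\to\infty$. Positive constants $c,C$ may change from line to line. They depend only on $\delta$ and on the law of the entries.

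### 1.2 Main results

The setting is as follows.

- $m/n\to\delta\in(0,1)$.
- $A_{ij}=m^{-1/\alpha}\zeta_{ij}$, where the $\zeta_{ij}$ are independent copies of a symmetric random variable $\zeta$ with $x^\alpha\,\mathbb P(|\zeta|\ge x)\to1$ as $x\to\infty$, for some $\alpha\in(0,2)$.

Up to a scale factor, this covers the symmetric stable laws, the Cauchy law, and Student laws with fewer than two degrees of freedom. Define
$$\delta_\alpha=\frac{\sin(\pi\alpha)}{\pi\alpha}.$$
Note that $\delta_\alpha\le0$ for $\alpha\ge1$. For $\alpha<1$, let $W$ be the positive stable variable with $\mathbb Ee^{-uW}=\exp(-\Gamma(1-\alpha)u^\alpha)$. For $\kappa\ge0$,
$$\mathbb E(\kappa+W)^{-\alpha}=\frac1{\Gamma(\alpha)}\int_0^\infty u^{\alpha-1}e^{-\kappa u-\Gamma(1-\alpha)u^\alpha}\,du .\tag{3}$$
This decreases strictly from $1/(\Gamma(1+\alpha)\Gamma(1-\alpha))=\delta_\alpha$ to $0$. For $\delta\le\delta_\alpha$ we can therefore define $\kappa\geq 0$ and $p\in(0,1]$ by
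$$\mathbb E(\kappa+W)^{-\alpha}=\delta,\qquad p=\mathbb P(W>\kappa).\tag{4}$$
We have $p<1$ exactly when $\delta<\delta_\alpha$.

Call column $j$ *hidden* if $a_j=Ax$ for some $x$ with $\|x\|_1<1$. Replacing $e_j$ by such an $x$ lowers the $\ell_1$ norm and does not change the fit. Hence every solution of basis pursuit or of the LASSO vanishes on the hidden columns, for all data and all $\lambda$.

**Theorem 1.** *In the above setting, the following hold.*

*(a) Let $\delta>\delta_\alpha$. There is $\varepsilon_0>0$ such that w.h.p., simultaneously for all $x_0$ with $\|x_0\|_0\le\varepsilon_0n$, basis pursuit recovers $x_0$, and for all $w$, $\lambda$, $\rho$,*
$$\|\hat x-x_0\|_1\le\frac1\lambda\Big(\|w\|_2+\frac{\lambda\sqrt n}2\Big)^2+\frac\rho\lambda\|x_0\|_2^2 .\tag{5}$$

*(b) Let $\delta\le\delta_\alpha$. In any deterministic set of columns whose size tends to infinity, the fraction of hidden columns converges in probability to $1-p$. If $x_0$ is deterministic and $\|x_0\|_0=k$ is fixed, the probability that basis pursuit recovers $x_0$ converges to $p^k$.*

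For example, let $x_0\in\{0,\pm1\}^n$ have a small positive density, and let $\|w\|_2\le\nu\sqrt n$. Above $\delta_\alpha$, the LASSO with $\lambda=2\nu$ has $\ell_1$ error at most $2\nu n$. Below $\delta_\alpha$, it misses a fraction $1-p-o(1)$ or more of the support, even without noise and with the best $\lambda$.

In geometric terms, the polytope $\mathrm{conv}(\pm a_1,\dots,\pm a_n)$ is $\varepsilon_0n$-neighborly above $\delta_\alpha$. Below $\delta_\alpha$, a positive fraction of the points $a_j$ are not even vertices.

The second result gives the phase transition above $\delta_\alpha$.

**Theorem 2.** *Let $\delta>\delta_\alpha$. There is a number $\varepsilon_\alpha(\delta)\in(0,\delta]$, depending only on $\alpha$ and $\delta$, with the following property. Let $x_0$ be deterministic with $\|x_0\|_0/n\to\varepsilon$.*

- *If $\varepsilon<\varepsilon_\alpha(\delta)$, then w.h.p. basis pursuit recovers $x_0$.*
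- *If $\varepsilon>\varepsilon_\alpha(\delta)$, then w.h.p. $x_0$ is not a solution of (2).*

*Moreover, $\varepsilon_\alpha(\delta)\le C_\alpha\delta^2\log^2(1/\delta)$ for $\delta\le1/2$.*

The Donoho–Tanner curve behaves like $\delta/(2\log(1/\delta))$ at small $\delta$, so it coincides with none of the curves $\varepsilon_\alpha$.

Setting $\varepsilon_\alpha(\delta)=0$ for $\delta<\delta_\alpha$, the two theorems give the threshold for every $\delta\ne\delta_\alpha$. We do not decide the case of growing sparsity at $\delta=\delta_\alpha$. The number $\varepsilon_\alpha(\delta)$ is characterized by Eq. (14) below, and we have no closed form for it.

The value $\delta_\alpha$ arises as follows. Dual certificates for (2) lie in the polytope
$$\mathcal V=\{v\in\mathbb R^m:\ \|A^{\mathsf T}v\|_\infty\le1\}.$$
A coordinate $v_i$ can be large only if other coordinates cancel it in every column where row $i$ has a large entry. Those coordinates must be cancelled in turn. The large entries locally form a tree, and on this tree the recursion for the largest possible $|v_i|$ can be solved exactly. Its $\alpha$-th power is exponentially distributed, and for $\alpha<1$ the mean evolves by
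$$b\ \longmapsto\ G(b)=\frac{\delta}{\mathbb E(1+b^{1/\alpha}W)^{-\alpha}} .\tag{6}$$
Since $G(b)/b\to\delta/\delta_\alpha$ as $b\to\infty$, the iterates stay bounded below $\delta_\alpha$ and grow geometrically above it.

The main difficulty is that this describes a typical row, whereas exact recovery can be spoiled by a single atypical column. We control all sets of $t$ columns at once, for every $t$, by attaching to each set about $t\log^2(n/t)$ disjoint trees of depth $O(\log\log(n/t))$, cf. Proposition 7.

### 1.3 An illustration

For $\alpha=1/2$ the critical ratio is $2/\pi\approx0.637$. Eq. (4) can be solved in terms of $z=\sqrt{\pi/(4\kappa)}$:
$$\delta=\frac{2z}{\sqrt\pi}\,e^{z^2}\operatorname{erfc}(z),\qquad 1-p=\operatorname{erfc}(z).$$
This formula gives the following values.

| $\delta$ | 0.101 | 0.347 | 0.482 | 0.576 | $2/\pi$ |
|---|---|---|---|---|---|
| hidden fraction $1-p$ | 0.888 | 0.480 | 0.157 | 0.005 | 0 |

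For Cauchy entries $\delta_\alpha=0$. Recovery at linear sparsity is then possible at every sampling ratio, although the entries have no mean.

### 1.4 Related literature

The Gaussian universality theorem of [MN17] was extended to the LASSO and other estimators in [HS23]. For basis pursuit, Chen, Zhang, Ji, Dong and Liu [CZJ+26] recently gave a deterministic criterion for the Donoho–Tanner transition, which covers many structured matrices. All of these results have the Gaussian answer.

Two devices in our Section 4 also appear in [CZJ+26]. One is to smooth the signs, so that the residual of an approximate certificate becomes a Lipschitz function. The other is to compare two sparsity levels in order to gain a margin.

Lecué and Mendelson [LM17] proved recovery guarantees of optimal order under a logarithmic number of moments, and our use of Vapnik–Chervonenkis bounds follows theirs. They also showed that spiky entries can defeat basis pursuit on 1-sparse vectors when $m\ll n$ [LM14]. For stable-type entries, [GKK+19] and [Han24] study which balls are contained in $\mathrm{conv}(\pm a_j)$. Takanami, Takahashi and Kabashima [TTK26] use the replica method to predict that strongly convex estimators depend on such entries only through the tail index and scale. To our knowledge, neither the critical ratio nor a sharp recovery threshold was known for entries of infinite variance.

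The description of heavy-tailed matrices by Poisson weighted trees comes from the objective method [AS04], and was used for spectra in [BCC11]. Dual certificates built on trees are familiar from linear programming decoding [ADS12], whose link with basis pursuit is explained in [DSV12]. The constant $\delta_\alpha=\mathbb EW^{-\alpha}$ also occurs as a coverage probability in Poisson models of wireless networks, see e.g. [KB14].

### 1.5 Outline

Section 2 introduces the trees and deduces Theorem 1 from two propositions, which are proved in Section 3. Section 4 proves Theorem 2. The auxiliary lemmas are proved in Section 5, and Section 6 lists the known results that we use.

## 2 Proof of Theorem 1

### 2.1 The Graph of Large Entries

The tail assumption gives
$$m\,\mathbb P(|A_{11}|\ge x)\le Cx^{-\alpha}\quad(x>0),\qquad \sup_{x\ge m^{-1/(2\alpha)}}\big|x^\alpha m\,\mathbb P(|A_{11}|\ge x)-1\big|\to0 .\tag{7}$$
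By integration,
$$m\,\mathbb E[A_{11}^2;|A_{11}|<x]\le Cx^{2-\alpha},\qquad m\,\mathbb E[|A_{11}|;|A_{11}|<x]\le Cx^{1-\alpha}\ \text{ if }\alpha<1 .\tag{8}$$

Throughout, $\tau\in[m^{-1/(2\alpha)},1)$. Join row $i$ to column $k$ by an edge of *weight* $|A_{ik}|$ when $|A_{ik}|\ge\tau$.

Consider a rooted tree whose generations alternate between rows and columns, and fix a cap $V>0$. Define *capacities* $X_d^\pm$ at rows and $Y_d^\pm$ at columns by $X_0^-=0$, $X_0^+=V$, and
$$Y_d^\pm=1+\sum_l\xi_lX^\pm_{d,l},\qquad X^\pm_{d+1}=\min\Big\{V,\ \min_l\frac{Y^\pm_{d,l}}{\xi_l}\Big\}.\tag{9}$$
Here $l$ runs over the children of the vertex, and $\xi_l$ is the weight of the edge to child $l$.

An assignment $v$ of numbers to the rows of the tree is *admissible* if all $|v_i|\le V$, and $|\sum_iA_{ik}v_i|\le1$ at every column $k$ other than the root. The sum is over the neighbors of $k$ in the tree.

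**Lemma 3.** *(i) An admissible assignment satisfies $|v_i|\le X_d^+$ at every row $i$, for every $d$.*

*(ii) If the root is a row, every number in $[-X_d^-,X_d^-]$ is the root value of an admissible assignment that vanishes at depths $2d$ and beyond.*

For $M\le m$ and $N\le n$, let $\mathcal T(M,N)$ be the following Galton–Watson tree. The weights from a column to its children form a Poisson process on $[\tau,\infty)$ with mean measure $M\,\mathbb P(|A_{11}|\in\cdot)$. The weights from a row are defined in the same way, with $N$ in place of $M$. The type of the root will be clear from the context.

To find copies of this tree in $A$, take a submatrix with deterministic index sets. Declare either its rows or its columns to be *active*, and choose $r$ active vertices as roots. Let $M$ and $N$ count the rows and columns of the submatrix that are not roots. A subtree is *closed* if it contains every edge of the submatrix that meets one of the subtree's active vertices.

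**Lemma 4.** *Let $D\ge0$ and $B\ge1$. There is a procedure, depending only on the entries of $A^{\ge\tau}$ in the submatrix, which treats the roots in turn. For each root it returns either nothing, or a closed tree with at most $B$ vertices that contains no other root. The returned trees are disjoint. Conditionally on the earlier steps, each output has the law of $\mathcal T(M,N)$ cut at depth $2D+1$, up to an error in total variation of at most*
$$\frac{(C/\tau)^{4D+2}}B+\frac{CrB^2}{n\tau^4}.\tag{10}$$
*If every root receives a tree, the trees contain all edges at all their vertices of depth at most $2D$.*

The next two lemmas solve the recursion (9) on $\mathcal T(M,N)$.

**Lemma 5.** *Let $\delta>\delta_\alpha$. There are constants $\eta_0\in(0,1)$ and $K\geq1$ such that the following holds for large $n$. If $M\ge(1-\eta_0)m$, $R\ge2$, $V=K^{1/\alpha}R$ and $V\tau\le\eta_0$, then $\mathbb P(X^-_{D+1}\ge R)\ge1/e$ for some $D\le C\log R$.*

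**Lemma 6.** *Let $\delta\le\delta_\alpha$, $M/m\to1$, $N/n\to1$ and $\tau\to0$.*

*(i) If $\delta<\delta_\alpha$, $V=1/\tau$ and $D=\lceil\log^2(1/\tau)\rceil$, then for all $y>0$,*
$$\limsup_n\mathbb P(Y_D^+-1\ge y)\le\mathbb P(W\ge\kappa y).$$

*(ii) For every $\eta>0$ there are $d$, $V$ and $y>1$, independent of $n$, such that*
$$\liminf_n\mathbb P(Y_d^--1\ge y)\ge p-\eta.$$

These four lemmas are proved in Section 5. They lead to two statements about the whole matrix.

**Proposition 7.** *Let $\delta>\delta_\alpha$. W.h.p., for all $h\in\mathbb R^n$ and all $t\in[n]$,*
$$h_t^*\le\frac{C}{t\log^3(en/t)}\big(\|h\|_1+\sqrt n\,\|Ah\|_2\big).$$

For the second statement, and for Theorem 1(b), we have $\alpha<1$ and use the parameters
$$L=\log n,\quad \tau=L^{-\frac{2+2/\alpha}{1-\alpha}},\quad \omega=L\tau^{1-\alpha}=L^{-1-2/\alpha},\quad D=\lceil\log^2(1/\tau)\rceil,\quad B=n^{1/10}.\tag{11}$$
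With these values, the error (10) tends to zero for $r\le2L^2$.

**Proposition 8.** *Let $\alpha<1$. W.h.p. every column of $A^{<\tau}$ has $\ell_1$ norm at most $\omega$. If $\delta<\delta_\alpha$, then w.h.p. $\|v\|_\infty\le CL^{2/\alpha}$ for all $v\in\mathcal V$.*

### 2.2 Proof of Part (a)

Sum the bound of Proposition 7 over $t\le\varepsilon_0n$. For $\varepsilon_0$ small enough we get
$$\|h_S\|_1\le\tfrac14\big(\|h\|_1+\sqrt n\|Ah\|_2\big)\qquad\text{whenever }|S|\le\varepsilon_0n.$$
Let $S$ be the support of $x_0$. Then for all $h$,
$$\|x_0+h\|_1-\|x_0\|_1\ge\|h\|_1-2\|h_S\|_1\ge\tfrac12\|h\|_1-\tfrac12\sqrt n\|Ah\|_2 .$$
Taking $h\in\ker A$ proves recovery.

Now take $h=\hat x-x_0$ and compare the values of (1) at $\hat x$ and $x_0$. This gives
$$\frac\lambda2\|h\|_1\le\Big(\|w\|_2+\frac{\lambda\sqrt n}2\Big)\|Ah\|_2-\frac12\|Ah\|_2^2+\frac\rho2\|x_0\|_2^2 .$$
Maximizing the right side over $\|Ah\|_2$ yields (5). $\square$

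### 2.3 Proof of Part (b)

Fix a set $S$ of $k$ columns. Apply Lemma 4 to the whole matrix, with the columns active, the roots $S$ and the parameters (11). Up to an error $o(1)$ in total variation, we obtain $k$ independent copies of $\mathcal T(m,n-k)$ cut at depth $2D+1$.

*Upper bound.* Let $\delta<\delta_\alpha$. By Proposition 8, every $v\in\mathcal V$ has $\|(A^{<\tau})^{\mathsf T}v\|_\infty\le C/L$. Since the trees are closed, $v/(1+C/L)$ is admissible on each of them, with $V=1/\tau$. By Lemma 3(i), for $j\in S$,
$$\sup_{v\in\mathcal V}\langle a_j,v\rangle\le(1+C/L)\,\big(Y_D^+(j)-1\big)+C/L .$$
By linear programming duality, the left side equals $\min\{\|x\|_1:Ax=a_j\}$. So for fixed $y<1$ and large $n$, column $j$ is hidden as soon as $Y_D^+(j)-1<y$. Lemma 6(i) with $y\uparrow1$ gives
$$\limsup_n\mathbb P(\text{no column of }S\text{ is hidden})\le p^k .\tag{12}$$
This is trivially true for $\delta=\delta_\alpha$ as well.

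*Lower bound.* Take $d,V,y$ from Lemma 6(ii). With probability at least $(p-\eta)^k-o(1)$, all $k$ roots have $Y_d^--1\ge y$.

On this event, let $0\neq h\in\ker A$. Give each child $i$ of a root $j$ the value $\mathrm{sign}(A_{ij}h_j)X_d^-(i)$. Extend these values by Lemma 3(ii), and by zero outside the trees. All edges at the support of the resulting vector $v$ lie in the trees. Therefore $z=(A^{\ge\tau})^{\mathsf T}v$ satisfies $z_jh_j\ge y|h_j|$ on $S$, and $|z_j|\le1$ off $S$. By Proposition 8,
$$0=\langle A^{\mathsf T}v,h\rangle\ge y\|h_S\|_1-\|h_{S^c}\|_1-V\omega\|h\|_1 .$$
Since $y>1$ and $V\omega\to0$, this forces $\|h_S\|_1<\|h_{S^c}\|_1$. Hence every $x_0$ with support $S$ is recovered.

Recovery implies that no column of $S$ is hidden. Together with (12), this shows that both events have probability tending to $p^k$. The cases $k=1,2$, exchangeability of the columns and Chebyshev's inequality give the claim on the hidden fraction. $\square$

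## 3 Proof of Propositions 7 and 8

### 3.1 Proof of Proposition 7

We need a tail estimate for linear forms.

**Lemma 9.** *Let $a$ be a vector of any length whose entries are independent copies of $A_{11}$, and let $\|u\|_\alpha=1$. Then $m\,\mathbb P(|\langle a,u\rangle|\ge x)$ is at most $Cx^{-\alpha}$ for all $x>0$, and at least $cx^{-\alpha}$ for $x\ge Cm^{-1/\alpha}$. The constants do not depend on $\delta$.*

*Proof of Proposition 7.* Since $th_t^*\le\|h\|_1$, it is enough to treat $t\le s_0n$ for a small constant $s_0$. Thus $\ell=\log(n/t)$ may be assumed larger than any given constant. With $\eta_0$ and $K$ from Lemma 5, put
$$r=\lceil t\ell^2\rceil,\quad R=\ell^{1+2/\alpha},\quad V=K^{1/\alpha}R,\quad\tau=\frac1{V\ell^2},\quad B=e^{\ell/10}.$$
Lemma 5 applies with a depth $D=O(\log\ell)$. The error (10) is at most
$$e^{O(\log^2\ell)-\ell/10}+\ell^Ce^{-4\ell/5}\le1/10.$$
Fix a set $T$ of $t$ columns. We construct vectors $v$ that correlate strongly with $A_Th_T$ and weakly with the other columns.

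*Step 1: roots and usable rows.* By Lemma 9, we can choose $x_1=c_1r^{-1/\alpha}$ and $x_2=C_1n^{-1/\alpha}<x_1$ such that, for every $u\in\mathbb R^T$ with $\|u\|_\alpha=1$,
$$m\,\mathbb P(|(A_Tu)_1|\ge x_1)\ge3r,\qquad m\,\mathbb P(|(A_Tu)_1|\ge x_2)\le\eta_0m/4 .$$
Apply Fact 13 to the rows of $A_T$. Outside an event of probability $e^{Ct\ell-r/4}$, every such $u$ has the following two properties.

- At least $r$ rows satisfy $|(A_Tu)_i|\ge x_1$. Let $I_0$ be the first $r$ of them, and let $s_i=\mathrm{sign}(A_Tu)_i$ for $i\in I_0$.
- The set $I_1=\{i:|(A_Tu)_i|<x_2\}$ has at least $(1-\eta_0)m$ elements.

Condition on such an $A_T$. The triple $(I_0,s,I_1)$ is determined by the traces of four half-spaces on the rows of $A_T$. So it takes at most $e^{Ct\ell}$ values as $u$ varies. Fix one of them.

*Step 2: the large entries.* Apply Lemma 4 to the submatrix $(I_0\cup I_1)\times T^c$, with the rows active and the roots $I_0$. By Lemma 5, each root receives a tree with $X^-_{D+1}\ge R$ with conditional probability at least $1/e-1/10>1/4$. By Hoeffding's inequality, at least $r/8$ roots do so, outside an event of probability $e^{-r/32}$.

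On each of these trees take an admissible assignment with root value $s_iR$, and set all other coordinates to zero. The trees are closed and disjoint, so the resulting $v\in\mathbb R^m$ satisfies
$$\|v\|_\infty\le V,\qquad\|v\|_0\le rB,\qquad|((A^{\ge\tau})^{\mathsf T}v)_k|\le1\quad(k\notin T).$$

*Step 3: the small entries.* Condition also on $A^{\ge\tau}_{T^c}$, which determines $v$. The variables $f_k=((A^{<\tau})^{\mathsf T}v)_k$, $k\notin T$, are independent. Each is a sum of at most $rB$ independent symmetric terms bounded by $V\tau=\ell^{-2}$. Using (8), and $\cosh x\le1+x^2$ on $[-1,1]$, we get
$$\mathbb Ee^{\pm\ell^2f_k}\le\exp(CrB\tau^{-\alpha}/m)\le2 .$$
Hence $\mathbb E\exp(\ell^2(|f_k|-1)_+)\le1+4e^{-\ell^2}$. Since $ne^{-\ell^2}\le t$, Markov's inequality gives
$$\sum_{k\notin T}(|f_k|-1)_+\le2t\tag{13}$$
outside an event of probability $e^{4t-2t\ell^2}\le e^{-r}$.

*Step 4: conclusion.* There are at most $e^{Ct\ell}$ choices of $T$ and of the triple. The probability that any step fails for any choice is therefore at most
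$$\sum_{t\le s_0n}e^{-t\log^2(n/t)/40}\le ne^{-(\log n)^2/40}\to0 .$$

Suppose that none fails. Given $h\ne0$ and $t$, let $T$ index the $t$ largest coordinates of $h$ in modulus. Let $v$ be the vector built for the triple of $u=h_T/\|h_T\|_\alpha$. Its non-zero coordinates are at successful roots or in $I_1$, so
$$\langle v,A_Th_T\rangle\ge\Big(\frac r8Rx_1-rBVx_2\Big)\|h_T\|_\alpha\ge\frac r{16}Rx_1\,t^{1/\alpha}h_t^*\ge c\,\ell^3\,th_t^* .$$
The middle step uses that $Bx_2/x_1\le Ce^{\ell/10}(\ell^2e^{-\ell})^{1/\alpha}$ is small.

Off $T$ we have $|(A^{\mathsf T}v)_k|\le2+(|f_k|-1)_+$ and $|h_k|\le h_t^*$. By (13),
$$|\langle v,A_{T^c}h_{T^c}\rangle|\le2\|h\|_1+2th_t^*\le4\|h\|_1 .$$
Finally, $\|v\|_2^2\le V^2rB\le n$, so $\langle v,Ah\rangle\le\sqrt n\|Ah\|_2$. Altogether,
$$c\,\ell^3th_t^*\le4\|h\|_1+\sqrt n\|Ah\|_2.\qquad\square$$

### 3.2 Proof of Proposition 8

Let $Z$ be the $\ell_1$ norm of a column of $A^{<\tau}$. By (8), $\mathbb Ee^{Z/\tau}\le\exp(C\tau^{-\alpha})$. Hence
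$$\mathbb P(Z>\omega)\le\exp(-(L-C)\tau^{-\alpha})\le n^{-2},$$
which proves the first claim.

Now let $\delta<\delta_\alpha$. For $v\in\mathcal V$ put $v'=v/(1+\omega\|v\|_\infty)$. By the first claim,
$$\|(A^{\ge\tau})^{\mathsf T}v'\|_\infty\le1,\qquad\|v'\|_\infty\le1/\omega\le V:=1/\tau .$$

Fix a row $i$ and let $r=\lceil L^2\rceil$. By (7) and binomial tail bounds, with probability at least $1-e^{-cr}$ this row has at most $\sqrt n$ edges, and at least $r$ of them have weight at least $(4r)^{-1/\alpha}$. Condition on the row.

Apply Lemma 4 to the other $m-1$ rows, with the columns active. The roots are the endpoints of $r$ such edges. The remaining columns of the submatrix are those with no edge to $i$. By Lemma 6(i), each root receives a tree with $Y_D^+\le C$ with conditional probability at least $1/2$. So some root $j$ does, with probability at least $1-2^{-r}$.

This tree is closed, and its non-root columns have no edge to $i$. Hence every $v'$ as above is admissible on it. Lemma 3(i) and the constraint at column $j$ give
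$$|A_{ij}v_i'|\le Y_D^+(j)\le C,$$
so $|v_i'|\le CL^{2/\alpha}$. A union bound over $i$ shows that w.h.p., for all $v\in\mathcal V$,
$$\|v\|_\infty\le CL^{2/\alpha}(1+\omega\|v\|_\infty).$$
Since $L^{2/\alpha}\omega\to0$, the second claim follows. $\square$

## 4 Proof of Theorem 2

### 4.1 Approximate Certificates

For a pattern $\sigma\in\{0,\pm1\}^n$ with support $S$, define
$$F_\sigma=\{z\in[-1,1]^n:z_S=\sigma_S\},\qquad\Lambda_\sigma(h)=\max_{z\in F_\sigma}\langle z,h\rangle=\langle\sigma,h\rangle+\|h_{S^c}\|_1 .$$
For a matrix $0\preceq Q\preceq I$ and a box $F$, put
$$\Phi(Q,F)=\frac1n\min_{z\in F}\langle z,Qz\rangle.$$

Let $\Pi$ be the orthogonal projection onto $\ker A$, and let $\sigma=\mathrm{sign}(x_0)$. Then $x_0$ solves (2) if and only if $\Phi(\Pi,F_\sigma)=0$. It is the only solution if and only if $\Lambda_\sigma>0$ on $\ker A\setminus\{0\}$.

Both properties persist when entries of $\sigma$ are set to zero. By symmetry of the law of $A$, their probabilities depend only on $|S|$. So it is enough to prove the theorem for a random pattern *of density $\varepsilon\in(0,1)$*. This means that the $\sigma_j$ are i.i.d., independent of $A$, and equal to each of $\pm1$ with probability $\varepsilon/2$.

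**Lemma 10.** *Let $0<\varepsilon<\varepsilon'<1$ and $g\sim\mathcal N(0,I_n)$. There are patterns $\sigma(g),\sigma'(g)$ of densities $\varepsilon,\varepsilon'$, a box $F(g)$ with $F_{\sigma'}\subseteq F(g)\subseteq F_\sigma$, and a constant $H=H(\varepsilon,\varepsilon')$, such that the following holds for every $0\preceq Q\preceq I$. If $z(g)$ minimizes $\langle z,Qz\rangle$ over $F(g)$, then $g\mapsto Qz(g)$ is well defined, odd and $H$-Lipschitz.*

**Lemma 11.** *For $\sigma$ of density $\varepsilon$, $\Phi(\Pi,F_\sigma)$ converges in probability to a constant $\Psi_\alpha(\delta,\varepsilon)$, which depends on the law of $\zeta$ only through $\alpha$.*

**Lemma 12.** *Let $\sigma,\sigma'$ have densities $\varepsilon<\varepsilon'$, and let $\beta=(\varepsilon'-\varepsilon)/2$. For every non-empty bounded set $\mathcal K\subset\mathbb R^n$,*
$$\mathbb E\sup_{h\in\mathcal K}\big[\beta\|h\|_1-\Lambda_\sigma(h)\big]\le(1+\beta)\,\mathbb E\sup_{h\in\mathcal K}\big[-\Lambda_{\sigma'}(h)\big].$$

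The function $\Psi_\alpha$ is non-decreasing in $\varepsilon$. We define
$$\varepsilon_\alpha(\delta)=\sup\{\varepsilon\in(0,1):\ \Psi_\alpha(\delta,\varepsilon)=0\}.\tag{14}$$

By Theorem 1(a), $\varepsilon_\alpha(\delta)\ge\varepsilon_0>0$. The expected squared distance from a uniform sign vector in $\mathbb R^S$ to a subspace of dimension at most $m$ is at least $|S|-m$. Hence $\Psi_\alpha(\delta,\varepsilon)\ge\varepsilon-\delta$, and $\varepsilon_\alpha(\delta)\le\delta$.

If $\varepsilon>\varepsilon_\alpha(\delta)$, then $\Phi(\Pi,F_\sigma)>0$ w.h.p. This is the failure statement of Theorem 2.

### 4.2 Exact Recovery

Let $\varepsilon<\varepsilon'<\varepsilon''<\varepsilon_\alpha(\delta)$. Apply Lemma 10 to $\varepsilon',\varepsilon''$ and $Q=\Pi$, so that $F_{\sigma''}\subseteq F(g)\subseteq F_{\sigma'}$. Put $u=\Pi z(g)$. By Lemma 11,
$$\|u\|_2^2/n\le\Phi(\Pi,F_{\sigma''})\to0\quad\text{in probability}.$$

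Given $A$, each $u_j$ is a centered $H$-Lipschitz function of $g$. By Fact 14, the variable $U=\frac1n\sum_j\exp(u_j^2/4H^2)$ has mean at most 2. By the definition of $U$,
$$u_t^*\le2H\sqrt{\log(Un/t)}.$$

Let $\mathcal K=\{h\in\ker A:\|h\|_1\le1\}$. For $h\in\mathcal K$ we have $\Lambda_{\sigma'}(h)\ge\langle z(g),h\rangle=\langle u,h\rangle$. Now use Proposition 7, and split the sum at $t=sn$ for a small $s>0$. W.h.p.,
$$\sup_{h\in\mathcal K}[-\Lambda_{\sigma'}(h)]\le C\sum_{t=1}^n\frac{u_t^*}{t\log^3(en/t)}\le\frac{CH(1+\sqrt{\log U})}{\log^{3/2}(1/s)}+\frac{C\|u\|_2}{\sqrt{sn}} .$$
Letting $n\to\infty$ and then $s\to0$ shows that the left side tends to zero in probability. It lies in $[0,1]$, so its mean tends to zero as well.

Apply Lemma 12 conditionally on $A$. The non-negative variable $\sup_{\mathcal K}[\beta\|h\|_1-\Lambda_\sigma(h)]$ has mean tending to zero, so w.h.p. it is smaller than $\beta$. Then $\Lambda_\sigma(h)>0$ for every $h\in\ker A$ with $\|h\|_1=1$. This proves recovery.

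### 4.3 The Bound at Small Sampling Ratios

In this subsection constants do not depend on $\delta$, and we may assume that $\delta$ is small. Put $\ell=\log(1/\delta)$, and suppose that $\delta^2\le\varepsilon<\varepsilon_\alpha(\delta)$. Fix a set $S$ of size $k=\lfloor\varepsilon n\rfloor\le m$, and give it uniform random signs $\sigma$. W.h.p. some $v\in\mathcal V$ has $\langle a_j,v\rangle=\sigma_j$ for all $j\in S$. We bound $\|v\|_\alpha$ in two ways.

No column lies in the set $\{a:|\langle a,v\rangle|\ge2\}$. Fact 13, applied to the $n$ columns with $r=Cm\ell$, shows that w.h.p. every set of this form that contains no column has probability at most $C\delta\ell$. By Lemma 9,
$$\|v\|_\alpha^\alpha\le Cm\delta\ell.\tag{15}$$

Next write $v=v'+v''$, where $v'$ keeps the $k'=\lfloor c_0k/\ell\rfloor$ largest coordinates. As $v'$ ranges over all $k'$-sparse vectors, the set $\{j\in S:\langle a_j,v'\rangle>0\}$ takes at most
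$$\binom m{k'}\Big(\frac{ek}{k'+1}\Big)^{k'+1}\le e^{k/20}$$
values, provided $c_0$ is small. By Hoeffding's inequality, each such set differs from $\{j:\sigma_j=1\}$ in at least $k/3$ places, outside an event of probability $e^{-k/18}$. So w.h.p. $|\langle a_j,v''\rangle|\ge1$ for at least $k/3$ indices $j\in S$.

Choose a constant $K$ such that w.h.p. all but $k/6$ columns of $S$ have all entries smaller than $K$ in modulus. By (8) and Fact 15,
$$\mathbb E\sup_{\|u\|_2\le1}\|(A_S^{<K})^{\mathsf T}u\|_1\le Ck/\sqrt m+C\sqrt k\le C\sqrt k .$$
Hence $\|v''\|_2^2\ge ck$ with probability at least $1/2$. On the other hand, $\|v''\|_2^2\le\|v\|_\alpha^2\,(k')^{1-2/\alpha}$. It follows that $\|v\|_\alpha^\alpha\ge ck'$. Comparing with (15) gives $\varepsilon\le C\delta^2\ell^2$. This completes the proof of Theorem 2. $\square$

## 5 Proof of Auxiliary Lemmas

### 5.1 Proof of Lemma 3

Both parts go by induction on $d$, the case $d=0$ being clear.

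For (i), the constraint at a child column $l$ of row $i$ and the induction hypothesis give $\xi_l|v_i|\le Y_{d,l}^+$.

For (ii), give the root a value $x$ with $|x|\le X^-_{d+1}$. At each child column it contributes at most $Y_d^-=1+\sum_l\xi_lX_{d,l}^-$ in modulus. So we can give the children of that column values in $[-X^-_{d,l},X^-_{d,l}]$ that bring the sum into $[-1,1]$. These values extend downward by induction. $\square$

### 5.2 Proof of Lemma 4

Explore from each root breadth-first, down to depth $2D+1$, revealing entries of $A^{\ge\tau}$ one at a time.

- At an active vertex, reveal all its edges. Its neighbors other than its parent become its children. Abort the attempt if one of them has already been visited, in this attempt or an earlier one.
- At a non-active vertex of depth less than $2D+1$, reveal its edges to unvisited non-root vertices. These neighbors become its children.

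Abort also as soon as the attempt has visited more than $B$ vertices. An attempt that is not aborted returns a closed tree, disjoint from the earlier ones.

Suppose that no attempt is aborted. Every unexamined edge at a non-active vertex of depth less than $2D+1$ then ends at an active vertex of some tree. That tree is closed, so it contains the edge. This proves the last claim of the lemma.

Let $q=\mathbb P(|A_{11}|\ge\tau)\le C/(n\tau^2)$. At most $2rB$ vertices are ever visited. When a vertex is explored, its entries toward unvisited vertices have not been revealed. Its offspring is therefore a binomial point process with at most $2rB$ trials missing. This is within total variation $2rBq+nq^2$ of the corresponding Poisson process.

For an active vertex, each entry toward a visited vertex other than its parent is either unrevealed or known not to be an edge. So it causes an abort with probability at most $2rBq$.

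We sum these errors over at most $B$ explored vertices. We then add the probability that the cut tree $\mathcal T(M,N)$ has more than $B$ vertices. Its expected size is at most $(C/\tau)^{4D+2}$, so Markov's inequality gives (10). $\square$

### 5.3 Proof of Lemma 5

Let $\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of rate one. Let $E,E_1,E_2,\dots$ be independent standard exponential variables, independent of this process, and put
$$W_K=\sum_{l\le K}\big(\min(E_l,K)/\Gamma_l\big)^{1/\alpha}.$$

The points $\Gamma_l/E_l$ again form a Poisson process of rate one. Hence $W_K$ increases to a variable distributed as $\sum_l\Gamma_l^{-1/\alpha}$. This sum has the law of $W$ if $\alpha<1$, and is infinite if $\alpha\ge1$. Moreover,
$$\mathbb EW_2^{-\alpha}\le\mathbb E\Gamma_2\cdot\mathbb E\big[1/\min(2,\max(E_1,E_2))\big]<\infty.$$
By dominated convergence and (3), $\mathbb EW_K^{-\alpha}\to\max(\delta_\alpha,0)<\delta$. We can therefore fix $K$, $\gamma>1$ and $\eta_0\in(0,1/2)$ such that, with $\theta=1-2\eta_0$,
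$$\gamma\big(\mathbb EW_K^{-\alpha}+\eta_0^\alpha\big)\le\theta^2\delta .\tag{16}$$

By (7), for large $n$ and $x\ge\tau$, the mean number of children with weight at least $x$ is at least $\theta x^{-\alpha}$ at a column. At a row it is at most $x^{-\alpha}/(\theta\delta)$, for all $x>0$. The second bound gives
$$\mathbb P\big(\min_lY^-_{d,l}/\xi_l>x\big)\ge\exp\big(-x^\alpha\,\mathbb E(Y_d^-)^{-\alpha}/(\theta\delta)\big).\tag{17}$$

Say that $X_d^-$ has *level* $b$ if it stochastically dominates $\min(V,(bE)^{1/\alpha})$. Since $Y_0^-=1$, Eq. (17) shows that $X_1^-$ has level $\theta\delta$.

Suppose that $X_d^-$ has level $b\le R^\alpha$. As $Kb\le V^\alpha$, it dominates $(b\min(E,K))^{1/\alpha}$. The ordered weights at a column can be realized so that the $l$-th is at least $(\theta/\Gamma_l)^{1/\alpha}$ whenever $\Gamma_l\le\theta\tau^{-\alpha}$. In this coupling, $Y_d^-\ge(\theta b)^{1/\alpha}W_K$ unless $\Gamma_K>\theta\tau^{-\alpha}$.

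The exceptional event has probability at most $K\tau^\alpha/\theta\le\eta_0^\alpha/(\theta b)$, and $Y_d^-\ge1$ always. By (16),
$$\mathbb E(Y_d^-)^{-\alpha}\le\frac{\mathbb EW_K^{-\alpha}+\eta_0^\alpha}{\theta b}\le\frac{\theta\delta}{\gamma b}.$$
So by (17), $X^-_{d+1}$ has level $\gamma b$.

Let $D$ be the least integer with $\gamma^D\theta\delta\ge R^\alpha$. Then $D\le C\log R$, and $X^-_{D+1}$ has level $R^\alpha$. Thus $\mathbb P(X^-_{D+1}\ge R)\ge\mathbb P(E\ge1)=1/e$. $\square$

### 5.4 Proof of Lemma 6

(i) Fix $\theta<1$ and let $b_d=\mathbb E(X_d^+)^\alpha$. For large $n$, the points $\xi_lX^+_{d,l}$ at a column form a Poisson process with mean at most $(b_d/\theta)x^{-\alpha}$ on $[x,\infty)$. Hence
$$Y_d^+-1\ \text{ is stochastically dominated by }\ (b_d/\theta)^{1/\alpha}W.\tag{18}$$

For $x<V$ we have $Y_d^+/x\ge\tau$. So (7) gives
$$\mathbb P(X_{d+1}^+>x)\le\exp\big(-(\theta/\delta)x^\alpha\,\mathbb E(Y_d^+)^{-\alpha}\big),$$
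and this also holds trivially for $x\ge V$. Therefore $b_{d+1}\le\theta^{-1}G(b_d/\theta)$, with $G$ as in (6).

The function $G$ is increasing, and the ratio
$$G(b)/b=\delta\big/\mathbb E(b^{-1/\alpha}+W)^{-\alpha}$$
is strictly decreasing. It equals 1 at $b=\kappa^{-\alpha}$.

Given $b'>\kappa^{-\alpha}$, take $\theta$ so close to 1 that $\gamma:=G(b'/\theta)/(\theta b')<1$. Then $b_{d+1}\le\max(b',\gamma b_d)$. Since $b_0=\tau^{-\alpha}$, we get $b_D\le b'$ for large $n$. Insert this in (18), and let $\theta\uparrow1$ and then $b'\downarrow\kappa^{-\alpha}$.

(ii) Consider the limit tree whose Poisson processes have mean exactly $x^{-\alpha}$ on $[x,\infty)$ at columns, and $x^{-\alpha}/\delta$ at rows, for all $x>0$.

For fixed $d$ and $V$, the capacity $Y_d^-$ converges in law to its value on the limit tree. This follows from (7) by induction on $d$. Indeed, edges of weight less than $s<1/V$ do not affect the minimum in (9), and by (8) they contribute at most $CVs^{1-\alpha}$ in mean to the sum.

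As $V\to\infty$, the capacities on the limit tree increase to the uncapped ones. For these, the computation in (i) is exact with $\theta=1$. Thus $Y_d^--1$ has the law of $b_d^{1/\alpha}W$, where $b_0=0$ and $b_{d+1}=G(b_d)$.

This sequence increases to $\kappa^{-\alpha}\in(0,\infty]$, so $\mathbb P(b_d^{1/\alpha}W>1)\to p$. It remains to choose $d$ large, then $y$ close to 1, then $V$ large. $\square$

### 5.5 Proof of Lemma 9

Truncate each term $u_ja_j$ at level $x$ and use Chebyshev's inequality. By (7) and (8),
$$\mathbb P(|\langle a,u\rangle|\ge x)\le\sum_j\mathbb P(|u_ja_j|\ge x)+x^{-2}\sum_j\mathbb E[u_j^2a_j^2;|u_ja_j|<x]\le Cx^{-\alpha}/m .$$

For the lower bound, $|u_j|\le1$ and $x\ge Cm^{-1/\alpha}$ imply $\sum_j\mathbb P(|u_ja_j|\ge x)\ge x^{-\alpha}/(2m)$. By independence, $\mathbb P(\max_j|u_ja_j|\ge x)\ge x^{-\alpha}/(4m)$. Now apply Lévy's inequality from Fact 15. $\square$

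### 5.6 Proof of Lemma 10

Choose $q>q'>0$ with $\mathbb P(|g_1|>q)=\varepsilon$ and $\mathbb P(|g_1|>q')=\varepsilon'$. Put $\sigma_j=\mathrm{sign}(g_j)\mathbb I(|g_j|>q)$, and define $\sigma'$ in the same way with $q'$.

Let $\chi$ equal $-1$ on $(-\infty,q']$, equal $1$ on $[q,\infty)$, and be linear in between. Let $H$ be its Lipschitz constant, and set
$$F(g)=\prod_j[\chi(g_j),-\chi(-g_j)].$$
The inclusions are clear, and $F(-g)=-F(g)$.

Let $z,\tilde z$ be minimizers for $g,\tilde g$, and put $u=Qz$, $\tilde u=Q\tilde z$. Suppose that $u_j>\tilde u_j$. Either $u_j>0$, and then $z_j$ is the left endpoint of its interval, or $\tilde u_j<0$, and then $\tilde z_j$ is the right endpoint of its interval. In both cases $z_j-\tilde z_j\le H|g_j-\tilde g_j|$. The case $u_j<\tilde u_j$ is symmetric. Since $Q^2\preceq Q$,
$$\|u-\tilde u\|_2^2\le\langle u-\tilde u,z-\tilde z\rangle\le H\|u-\tilde u\|_2\|g-\tilde g\|_2 .$$
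This gives uniqueness of $u$ and the Lipschitz bound. Oddness follows from uniqueness. $\square$

### 5.7 Proof of Lemma 11

*Step 1: stability.* Let $0\preceq Q,Q'\preceq I$ and $\eta\in(0,1)$, and use the objects of Lemma 10. We claim that
$$\mathbb E_\sigma|\Phi(Q,F_\sigma)-\Phi(Q',F_\sigma)|\le8\sqrt{\varepsilon'-\varepsilon}+2\eta+\frac{2H}\eta\,\frac{\|Q-Q'\|_F}{\sqrt n}.\tag{19}$$

The boxes $F_\sigma$ and $F(g)$ differ in $(\varepsilon'-\varepsilon)n$ coordinates on average. So replacing one by the other changes $\Phi$ by at most $4\sqrt{\varepsilon'-\varepsilon}$ in mean. Replacing $Q$ by $Q_\eta=(1-\eta)Q+\eta I$ changes $\Phi$ by at most $\eta$.

The minimizer $z(g)$ for $Q_\eta$ is odd and $(H/\eta)$-Lipschitz. By Fact 14, $\mathbb Ezz^{\mathsf T}\preceq(H/\eta)^2I$. Now
$$\Phi(Q'_\eta,F(g))-\Phi(Q_\eta,F(g))\le\|(Q'-Q)z(g)\|_2/\sqrt n,$$
and the right side has mean at most $(H/\eta)\|Q-Q'\|_F/\sqrt n$. Exchanging $Q$ and $Q'$ proves (19).

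Thus the left side of (19) is small whenever $\|Q-Q'\|_F^2/n$ is, uniformly in $n$.

*Step 2: from the projection to a resolvent.* For $s>0$ let $\mathcal R_s(A)=(I+A^{\mathsf T}A/s)^{-1}$, so that $\Pi\preceq\mathcal R_s(A)\preceq I$. Let $a$ be the first row of $A$, and let $\Pi'$ project onto the kernel of the remaining rows. Since $\operatorname{tr}\Pi\ge n-m$, the Schur complement formula gives
$$\mathbb E\|\mathcal R_s(A)-\Pi\|_F^2\le\mathbb E\operatorname{tr}(I+AA^{\mathsf T}/s)^{-1}\le m\,\mathbb E\frac s{s+\|\Pi'a\|_2^2}.\tag{20}$$

Let $\varphi$ be the characteristic function of $\zeta$. The tail assumption implies $0\le\varphi(x)\le e^{-c|x|^\alpha}$ near zero. With $g'=\Pi'g$ for an independent standard Gaussian vector $g$,
$$\mathbb Ee^{-x^2\|\Pi'a\|_2^2/2}=\mathbb E\prod_j\varphi(xg_j'm^{-1/\alpha}).$$

Fix $J>0$. Since $\Pi'$ has rank at least $n-m$, with probability at least $1-3/J-o(1)$ we have
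$$\|g'\|_2^2\ge cn,\qquad \|g'\|_4^4\le Jn,\qquad \|g'\|_\infty\le\log n.$$
On this event, Hölder's inequality gives $\|g'\|_\alpha^\alpha\ge c_Jn$. So the last expectation is at most $3/J+\exp(-c_J'x^\alpha)+o(1)$.

Letting $x\to\infty$ and then $J\to\infty$ shows that $1/\|\Pi'a\|_2$ is asymptotically tight. Hence (20), divided by $n$, tends to zero as $n\to\infty$ and then $s\to0$.

*Step 3: from the resolvent to a local matrix.* Form $A'$ from $A$ in three stages. First delete the entries larger than $K$ in modulus. Then delete those smaller than $1/K$. Finally, set to zero all rows and columns that still have more than $K^3$ non-zero entries.

By (7), the first and third changes have expected rank at most $CnK^{-\alpha}$ and $CnK^{\alpha-3}$. By (8), the second has expected squared Frobenius norm at most $CnK^{\alpha-2}$.

By the resolvent identity, a change $\Delta$ of the matrix changes $\mathcal R_s$ in squared Frobenius norm by at most $\min(2\operatorname{rank}\Delta,\|\Delta\|_F^2/s)$. So $\mathbb E\|\mathcal R_s(A)-\mathcal R_s(A')\|_F^2/n$ is small for large $K$.

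Since $\|A'\|_{\mathrm{op}}\le K^4$, we can approximate $\mathcal R_s(A')$ in operator norm by $Q=f(A'^{\mathsf T}A')$, where $f$ is a fixed polynomial with $0\le f\le1$ on $[0,K^8]$.

*Step 4: local convergence.* Run $l$ steps of projected gradient descent on $F_\sigma$, starting from $z^0=\sigma$. By Fact 16, the quantity $\frac1n\sum_jz_j^l(Qz^l)_j$ is within $1/l$ of $\Phi(Q,F_\sigma)$.

Its $j$-th term is a bounded function of a neighborhood of column $j$ of fixed radius, in the graph of entries with modulus in $[1/K,K]$, marked by their signs and by $\sigma$. This function is continuous in the weights. By Lemma 4 and (7), the neighborhoods of two given columns converge in law to two independent Galton–Watson trees, whose law depends only on $\alpha,\delta,\varepsilon,K$. By Chebyshev's inequality, the average converges in probability to a constant.

We have approximated $\Phi(\Pi,F_\sigma)$ in mean, to any accuracy, by bounded sequences that converge in probability. Their limits depend on the law of $\zeta$ only through $\alpha$. The lemma follows. $\square$

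### 5.8 Proof of Lemma 12

We replace the coordinates one at a time. Fix $j$, condition on the other coordinates of both patterns, and let $f(h)$ be the sum of their terms. With $\mu=1+\beta$, define
$$M(a,b)=\sup_{h\in\mathcal K}\big[f(h)+a(h_j)_++b(h_j)_-\big],\qquad M_0=M(-\mu,-\mu).$$
Put $\Delta_+=M(\mu,-\mu)-M_0$ and $\Delta_-=M(-\mu,\mu)-M_0$. Both are non-negative.

Let $a,b\in[-\mu,\mu]$. If $h_j\ge0$, write $a$ as a convex combination of $\pm\mu$. If $h_j<0$, do the same with $b$. This gives
$$M(a,b)\le M_0+\frac{a+\mu}{2\mu}\Delta_++\frac{b+\mu}{2\mu}\Delta_- .$$

The $j$-th term on the left side of the lemma corresponds to $a,b\in\{\beta\pm1\}$ with $\mathbb Ea=\mathbb Eb=\beta-1+\varepsilon$. Therefore
$$\mathbb EM(a,b)\le M_0+\frac{\varepsilon+2\beta}{2\mu}(\Delta_++\Delta_-)\le M_0+\frac{\varepsilon'}2(\Delta_++\Delta_-).$$
The last expression is exactly the expected supremum when the $j$-th term is replaced by that of $-\mu\Lambda_{\sigma'}$. $\square$

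## 6 Useful Facts

We collect the standard results used above.

**Fact 13** (Vapnik–Chervonenkis bounds). *Let $N\ge t+1$. Half-spaces cut at most $(eN/(t+1))^{t+1}$ subsets from $N$ points of $\mathbb R^t$. Suppose the points are i.i.d., and let $\#(\mathcal C)$ count those in $\mathcal C$. For $r>0$, outside an event of probability $8(2eN/(t+1))^{2t+2}e^{-r/4}$, all sets $\mathcal C=\{a:|\langle a,u\rangle|\ge x\}$ satisfy*
$$\#(\mathcal C)\le2\,\mathbb E\#(\mathcal C)+r,\qquad\mathbb E\#(\mathcal C)\le2\,\#(\mathcal C)+r .$$

The first statement is Sauer's lemma. The second follows from the relative deviation inequalities [BBL05, Theorem 5.1] and $\sqrt{rx}\le(r+x)/2$.

**Fact 14** ([BLM13, Theorems 3.20 and 5.5]). *If $f$ is $H$-Lipschitz, $g$ is a standard Gaussian vector and $\mathbb Ef(g)=0$, then $\mathbb Ef(g)^2\le H^2$ and $\mathbb Ee^{sf(g)}\le e^{s^2H^2/2}$ for all $s$. In particular, $\mathbb E\exp(f(g)^2/4H^2)\le2$.*

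**Fact 15** (Lévy's inequality, symmetrization and contraction [LT91]). *For independent symmetric real variables $Z_j$,*
$$\mathbb P\big(\max_j|Z_j|\ge x\big)\le2\,\mathbb P\Big(\Big|\sum_jZ_j\Big|\ge x\Big).$$
*For i.i.d. random vectors $b_1,\dots,b_k$,*
$$\mathbb E\sup_{\|u\|_2\le1}\sum_j|\langle b_j,u\rangle|\le k\sup_{\|u\|_2\le1}\mathbb E|\langle b_1,u\rangle|+4\sqrt{k\,\mathbb E\|b_1\|_2^2}.$$

**Fact 16** ([BT09, Theorem 3.1]). *Let $0\preceq Q\preceq I$, let $F$ be compact and convex, and let $z^*$ minimize $\langle z,Qz\rangle$ over $F$. If $z^{l+1}$ is the projection of $z^l-Qz^l$ onto $F$, then*
$$\langle z^l,Qz^l\rangle-\langle z^*,Qz^*\rangle\le\|z^0-z^*\|_2^2/l.$$
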